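\documentclass[authoryear,preprint,3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\tl}{\widetilde{\lambda}_n}
\newcommand{\tF}{\widetilde{\mathbb{F}}_n}
\newcommand{\tf}{\widetilde{f}_n}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of consistency for the increasing odds rate estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lando, Arab and Oliveira introduced an estimator of a lifetime distribution with increasing odds rate, and showed that it is strongly uniformly consistent. We give a short, self-contained proof of their theorem. A single finite-sample inequality, whose error term vanishes by dominated convergence, yields the uniform convergence of the estimated odds rate, distribution function and density. Neither the limit theory of total time on test transforms nor Marshall's inequality is needed. The original statements about the odds rate and the density omit a continuity condition, which we show to be necessary and sufficient.
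\end{abstract}

\begin{keyword}
heavy tails \sep isotonic estimation \sep odds \sep strong consistency
\end{keyword}

\end{frontmatter}

\section{Introduction}

Qualitative knowledge about ageing can be built into an estimator of a cumulative distribution function (CDF) $F$ by means of a shape constraint. The classic example is an increasing hazard rate, treated by \cite{grenander} and \cite{mp}, and extended to generalised failure rates by \cite{bvz}. A weaker requirement, studied by \cite{odds}, is that the odds of failure $F/(1-F)$ be convex. Such distributions are said to have an \textit{increasing odds rate} (IOR), and their tails may be so heavy that the mean is infinite.

\cite{lao} constructed estimators $\tl$, $\tF$ and $\tf$ of the odds rate $\lambda$, of $F$ and of its density $f$ under this constraint. Their main result (Theorem 2 in that paper) states that, if $F$ is IOR, then almost surely $\tF\to F$ uniformly in $[0,\infty)$, while $\tl\to\lambda$ and $\tf\to f$ uniformly in $[0,x_0]$ whenever $\lambda(x_0)<\infty$. The proof, modelled on \citet[Theorem 7.4.1]{rwd}, starts from the uniform convergence of an empirical total time on test transform. This step, which carries the difficulty caused by the tail, is quoted from \cite{bvz}. The limiting transform is shown to be concave by differentiating the quantile function. Convergence is then passed to the concave majorant by Marshall's inequality, and to its slopes by difference quotients. Finally, pointwise limits are upgraded to uniform ones, first for $\tl$ and then for $\tF$. We know of no other proof of this theorem. \citet[Lemma 2.1]{gj} follow the same scheme for a hazard rate on a bounded interval, and the general weak consistency result of \citet[Theorem 1]{wc} takes the convergence of the transform as a hypothesis.

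The aim of this note is to give a more direct argument. The estimator $\tl$ is obtained by comparing the increments of the empirical CDF $\F_n$ with those of $\int(1-\F_n)^2$. We never replace the latter integral by its limit. Instead, we observe that $\F_n$ is uniformly close to $\int\lambda(1-\F_n)^2$. Then $\tl$ and $\lambda$ appear against the same weight, and one supporting line places $\tl(x)$ between $\lambda(x-h)$ and $\lambda(x+h)$, up to an explicit error. All three assertions are read off from this bound. The only limit theorems used are the strong law of large numbers, the Glivenko--Cantelli theorem and dominated convergence.

The two devices that we combine have precedents. Bounding an isotonic estimator from the ends of one of its steps goes back at least to \cite{mp}, and the supporting line is the one behind the switch relation of \cite{groeneboom}. Finite-sample bands of a similar form are given by \cite{yb} for isotonic regression. Our bound on the empirical tail is familiar from weighted Glivenko--Cantelli theorems \citep{lai,wellner}.

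One correction to the statement is unavoidable. The original proof invokes the continuity of $\lambda$, which is not among the hypotheses, and this continuity is needed at the origin too, where it means $\lambda(0)=0$. Without it, the assertions about $\tl$ and $\tf$ are false, for instance for the exponential distribution. After fixing notation in Section 2, we prove in Section 3 the assertion about $\tF$ for every IOR distribution, and the other two on every compact set of continuity points of $\lambda$. In Section 4 we check that this covers every interval $[0,x_0]$ on which they are true.

\section{The IOR class}

Monotonicity is always meant in the weak sense. As in \cite{lao}, $F$ is an absolutely continuous CDF with $F(0)=0$. We write $S=1-F$ and $\omega=\sup\{x:F(x)<1\}\in(0,\infty]$. The distribution is IOR when its \textit{odds function} $\Lambda=F/S$ is convex on $[0,\omega)$, and we assume this from now on.

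Uniform statements about a density require a choice of version, and we take the right-continuous one. Thus, on $[0,\omega)$, the \textit{odds rate} $\lambda$ is the right derivative of $\Lambda$, which is finite, nonnegative and increasing, and
$$
\Lambda(x)=\int_0^x\lambda(t)\,dt,\qquad F=L\circ\Lambda,\qquad f=\lambda S^2,
$$
where $L(u)=u/(1+u)$ is the log-logistic CDF. We set $\lambda=0$ on $(-\infty,0)$, so that $\lambda$ is continuous at $0$ exactly when $\lambda(0)=0$. If $\omega$ is finite, then $\Lambda$, and hence $\lambda$, tends to infinity at $\omega$, and we set $\lambda=\infty$ on $[\omega,\infty)$. The condition $\lambda(x_0)<\infty$ is therefore the same as $x_0<\omega$.

\section{The IOR estimator and its consistency}

Let $X_1,X_2,\ldots$ be independent with CDF $F$. Discarding a null set, we may assume that, for every $n$, the order statistics of the first $n$ observations satisfy $0=:X_{(0)}<X_{(1)}<\cdots<X_{(n)}<\omega$. Let $\F_n$ be the empirical CDF, and put
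$$
\Sn=1-\F_n,\qquad Z_n(x)=\int_0^x\Sn^2(t)\,dt .
$$
Denote by $C_n$ the least concave majorant, on $[0,1]$, of the points
$$
P_k=\left(\tfrac kn,\,Z_n(X_{(k)})\right),\qquad k=0,\ldots,n.
$$
Its graph is a polygonal line. Each edge joins two of these points, and so has positive slope. The estimator of \cite{lao} is the reciprocal of the right derivative of $C_n$,
$$
\tl(x)=\frac1{\partial_+C_n(\F_n(x))},\qquad 0<x<X_{(n)},
$$
extended by $0$ for $x\le0$ and by $\infty$ for $x\geq X_{(n)}$. The corresponding CDF and density are
$$
\tF(x)=L\left(\int_0^x\tl(t)\,dt\right),\qquad \tf(x)=\tl(x)\big(1-\tF(x)\big)^2,\qquad 0\le x<X_{(n)},
$$
with $\tF=1$ and $\tf=0$ from $X_{(n)}$ onwards.

Closeness of $\F_n$ to $F$ cannot by itself give consistency: sending $X_{(n)}$ to infinity changes $\F_n$ by at most $1/n$, but drives $\tl$ to zero on every bounded interval. We measure the sampling error instead by
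$$
D_n(x)=\F_n(x)-\int_0^x\lambda(t)\Sn^2(t)\,dt,\qquad \delta_n=\frac1n+2\sup_{0\le x<\omega}|D_n(x)| .
$$

\begin{lemma}\label{error}
$\delta_n\to0$ almost surely.
\end{lemma}

\begin{proof}
The variables $S(X_i)$ are uniform on $(0,1)$, so $S(X_i)^{-2/3}$ has mean $\int_0^\omega fS^{-2/3}\,dt=3$. By the strong law, the averages $\frac1n\sum_{i=1}^nS(X_i)^{-2/3}$ are almost surely bounded by a finite random number $M$. Since $X_i>t$ implies $S(X_i)\le S(t)$, for all $n$ and $t$ we have
$$
\Sn(t)\le\frac1n\sum_{i=1}^n\left(\frac{S(t)}{S(X_i)}\right)^{2/3}\le M\,S(t)^{2/3}.
$$
Hence, on $[0,\omega)$, the functions $\lambda\Sn^2$ are dominated by the integrable function $M^2fS^{-2/3}$. By the Glivenko--Cantelli theorem, $\sup|\F_n-F|\to0$ almost surely, and in particular $\lambda\Sn^2\to\lambda S^2=f$ pointwise. Dominated convergence now gives
\[
\sup|D_n|\le\sup|\F_n-F|+\int_0^\omega|f-\lambda\Sn^2|\,dt\longrightarrow0.\qedhere
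\]
\end{proof}

The next bound is deterministic.

\begin{lemma}\label{band}
If $x\ge0$, $h>0$ and $x+h<X_{(n)}$, then
$$
\lambda(x-h)-\frac{\delta_n}{h\,\Sn^2(x+h)}\;\le\;\tl(x)\;\le\;\lambda(x+h)+\frac{\delta_n}{h\,\Sn^2(x+h)} .
$$
\end{lemma}

\begin{proof}
As $\tl(0)=\lambda(-h)=0$, we may take $x>0$. Put $c=\tl(x)$. The edge of $C_n$ immediately to the right of $\F_n(x)$ has slope $1/c$, and its ends correspond to two order statistics $a$ and $b$ with $a\le x<b$. Let $e$ be either of them, and let $y\in[X_{(k-1)},X_{(k)})$ for some $k\in\{1,\ldots,n\}$. Since $P_k$ lies on or below the line containing that edge,
$$
c\,\big(Z_n(y)-Z_n(e)\big)\le c\,\big(Z_n(X_{(k)})-Z_n(e)\big)\le\frac kn-\F_n(e)=\F_n(y)-\F_n(e)+\frac1n .
$$
Subtracting the oriented integral $\int_e^y\lambda\Sn^2\,dt$, we obtain
\begin{equation}\label{line}
\int_e^y(c-\lambda)\,\Sn^2\,dt\le D_n(y)-D_n(e)+\frac1n\le\delta_n,\qquad e\in\{a,b\},\quad 0\le y<X_{(n)} .
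\end{equation}
For the upper bound we may suppose that $c>\lambda(x+h)$. Then $c-\lambda$ is positive on $[a,x+h]$, an interval which contains $[x,x+h]$. Because $\lambda$ increases and $\Sn$ decreases, (\ref{line}) gives
$$
\delta_n\ge\int_a^{x+h}(c-\lambda)\,\Sn^2\,dt\ge h\,\big(c-\lambda(x+h)\big)\,\Sn^2(x+h).
$$
For the lower bound we may suppose that $c<\lambda(x-h)$, which forces $x-h\ge0$. Then $\lambda-c$ is positive on $[x-h,b]$, which contains $[x-h,x]$, and (\ref{line}) gives
\[
\delta_n\ge\int_{x-h}^b(\lambda-c)\,\Sn^2\,dt\ge h\,\big(\lambda(x-h)-c\big)\,\Sn^2(x+h).\qedhere
\]
\end{proof}

We can now prove the consistency theorem. The original formulation corresponds to $K=[0,x_0]$.

\begin{theorem}\label{main}
Let $F$ be IOR. With probability one:
\begin{enumerate}
\item $\tl\to\lambda$ uniformly in every compact set $K\subset[0,\omega)$ of continuity points of $\lambda$;
\item $\tF\to F$ uniformly in $[0,\infty)$;
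\item $\tf\to f$ uniformly in every set $K$ as in part 1.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an outcome for which $\sup|\F_n-F|\to0$ and $\delta_n\to0$. Let $0\le x_0<x_0+h<\omega$. Since $\Sn(x_0+h)\to S(x_0+h)>0$, for large $n$ we have $x_0+h<X_{(n)}$, and Lemma \ref{band} yields
\begin{equation}\label{key}
|\tl(x)-\lambda(x)|\le\lambda(x+h)-\lambda(x-h)+\epsilon_n\quad\text{for all }x\in[0,x_0],
\end{equation}
where $\epsilon_n=\delta_n/\big(h\,\Sn^2(x_0+h)\big)\to0$.

For part 1, take $x_0=\max K$. By continuity and compactness, $\lambda(x+h)-\lambda(x-h)\to0$ uniformly in $x\in K$ as $h\to0$. So it suffices to let $n\to\infty$ and then $h\to0$ in (\ref{key}).

For part 2, we use that $L$ is $1$-Lipschitz on $[0,\infty)$ and integrate (\ref{key}):
$$
\sup_{[0,x_0]}|\tF-F|\le\int_0^{x_0}|\tl-\lambda|\,dt\le\int_{x_0-h}^{x_0+h}\lambda\,dt+x_0\epsilon_n .
$$
Letting $n\to\infty$ and then $h\to0$ shows that the left side tends to zero. Beyond $x_0$, both CDFs lie between $\min\{\tF(x_0),F(x_0)\}$ and $1$. Hence $\limsup_n\sup_{[0,\infty)}|\tF-F|\le S(x_0)$, and we let $x_0\uparrow\omega$.

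Part 3 follows from the first two, since $\lambda$ is bounded on $K$ and, for large $n$, $\tf-f=\tl(1-\tF)^2-\lambda(1-F)^2$ there.
\end{proof}

\section{Discontinuities of the odds rate}

It remains to see that nothing has been lost by restricting parts 1 and 3 to continuity points. Isotonic estimators are known to be inconsistent at the boundary \citep{ws,gj} and at jumps \citep{ah}. In the present case this can be verified directly.

\begin{theorem}\label{converse}
Let $F$ be IOR and $0<x_0<\omega$. If $\lambda$ is discontinuous at some point of $[0,x_0]$, then neither $\sup_{(0,x_0]}|\tl-\lambda|$ nor $\sup_{(0,x_0]}|\tf-f|$ tends to zero in probability.
\end{theorem}

\begin{proof}
Suppose that $\lambda$ jumps at $z\in(0,x_0]$. Then so does $f=\lambda S^2$. Almost surely no observation equals $z$, and $X_{(n)}>x_0$ for large $n$. In that case $\tl$ and $\tf$ are continuous at $z$, so each supremum is at least half of the corresponding jump.

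Suppose now that $\ell=\lambda(0)>0$. The first edge of $C_n$ is at least as steep as the segment $P_0P_1$, whose slope is $nX_{(1)}$. Thus $\tf\le\tl\le1/(nX_{(1)})$ on $(0,X_{(1)})$, whereas $\lambda(x)$ and $f(x)$ tend to $\ell$ as $x\downarrow0$. Both suprema are therefore at least $\ell/2$ when $X_{(1)}>2/(n\ell)$. Since $S=1/(1+\Lambda)$ and $\Lambda(x)/x\to\ell$ as $x\downarrow0$, this event has probability
\[
\left(1+\Lambda\left(\frac2{n\ell}\right)\right)^{-n}\longrightarrow \exp(-2)>0.\qedhere
\]
\end{proof}

By Theorems \ref{main} and \ref{converse}, for $0<x_0<\omega$, each of $\tl$ and $\tf$ is strongly uniformly consistent in $[0,x_0]$ if and only if $\lambda(0)=0$ and $\lambda$ has no jump in $(0,x_0]$. This condition holds, for example, for the log-logistic and Weibull distributions with shape parameter larger than $1$. When the shape parameter equals $1$, we have $\lambda(0)=1$, and the convergence is uniform in $[\eta,x_0]$ for each $\eta\in(0,x_0)$, but not in $(0,x_0]$. The estimator $\tF$ is strongly uniformly consistent on the whole half-line in all cases.

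\begin{thebibliography}{99}

\bibitem[Anevski and H\"ossjer(2002)]{ah}
Anevski, D., H\"ossjer, O., 2002. Monotone regression and density function estimation at a point of discontinuity. Journal of Nonparametric Statistics 14, 279--294.

\bibitem[Barlow and van Zwet(1969)]{bvz}
Barlow, R.E., van Zwet, W.R., 1969. Asymptotic properties of isotonic estimators for the generalized failure rate function. Part I: strong consistency. Report ORC 69-5, Operations Research Center, University of California, Berkeley.

\bibitem[Grenander(1956)]{grenander}
Grenander, U., 1956. On the theory of mortality measurement. Part II. Skandinavisk Aktuarietidskrift 39, 125--153.

\bibitem[Groeneboom(1985)]{groeneboom}
Groeneboom, P., 1985. Estimating a monotone density, in: Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II. Wadsworth, pp. 539--555.

\bibitem[Groeneboom and Jongbloed(2013)]{gj}
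Groeneboom, P., Jongbloed, G., 2013. Smooth and non-smooth estimates of a monotone hazard. IMS Collections 9, 174--196. Numbering as in arXiv:1102.3999.

\bibitem[Lai(1974)]{lai}
Lai, T.L., 1974. Convergence rates in the strong law of large numbers for random variables taking values in Banach spaces. Bulletin of the Institute of Mathematics, Academia Sinica 2, 67--85.

\bibitem[Lando et~al.(2022a)]{odds}
Lando, T., Arab, I., Oliveira, P.E., 2022a. Properties of increasing odds rate distributions with a statistical application. Journal of Statistical Planning and Inference 221, 313--325.

\bibitem[Lando et~al.(2022b)]{lao}
Lando, T., Arab, I., Oliveira, P.E., 2022b. Nonparametric inference about increasing odds rate distributions. arXiv:2212.05156.

\bibitem[Marshall and Proschan(1965)]{mp}
Marshall, A.W., Proschan, F., 1965. Maximum likelihood estimation for distributions with monotone failure rate. Annals of Mathematical Statistics 36, 69--77.

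\bibitem[Robertson et~al.(1988)]{rwd}
Robertson, T., Wright, F.T., Dykstra, R.L., 1988. Order Restricted Statistical Inference. Wiley, New York.

\bibitem[Wellner(1977)]{wellner}
Wellner, J.A., 1977. A Glivenko--Cantelli theorem and strong laws of large numbers for functions of order statistics. Annals of Statistics 5, 473--480.

\bibitem[Westling and Carone(2020)]{wc}
Westling, T., Carone, M., 2020. A unified study of nonparametric inference for monotone functions. Annals of Statistics 48, 1001--1024. Numbering as in arXiv:1806.01928.

\bibitem[Woodroofe and Sun(1993)]{ws}
Woodroofe, M., Sun, J., 1993. A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. Statistica Sinica 3, 501--515.

\bibitem[Yang and Barber(2019)]{yb}
Yang, F., Barber, R.F., 2019. Contraction and uniform convergence of isotonic regression. Electronic Journal of Statistics 13, 646--677.

\end{thebibliography}

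\end{document}
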